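# Optimal Bayesian Design on a Finite State Space: A Short Convergence Proof by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller, Sansó and De Iorio (2004) maximize expected utility with a Metropolis chain that simulates a growing number of experiments at each step. Their main theorem states that, under logarithmic cooling, the chain converges to the uniform distribution on the optimal states. It assumes a finite state space and a bounded positive utility, and its proof assumes a symmetric design proposal with all probabilities positive. That proof uses ergodic coefficients, the Isaacson–Madsen theorem, and a fourth moment estimate of how fast the equilibrium distributions converge.

We prove the same theorem, under the same assumptions, without any of these tools. Suppressing some moves of the algorithm gives a second chain for which the limit distribution is exactly stationary at every temperature. One scalar recursion shows that the two chains agree with probability tending to one. The only limit theorem needed is the weak law of large numbers. The argument also gives a smaller cooling constant.

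KEY WORDS: Coupling; Expected utility; Simulated annealing; Strong ergodicity.

## 1 INTRODUCTION

We give an elementary proof of Theorem 1 of Müller, Sansó and De Iorio (2004), hereafter MSD. The problem is to find a design $d$ that maximizes an expected utility $U(d)$, when utilities can be simulated but $U$ cannot be evaluated. MSD run a Metropolis chain whose equilibrium distribution $h_J$ has design marginal proportional to $U(d)^J$, and they let $J=J_n$ grow with the iteration $n$. Their theorem says that the chain converges to $\pi^*=\lim h_J$ if $J_n$ grows slowly enough.

The only earlier proof that we know is theirs. It follows the usual scheme for simulated annealing, as in Geman and Geman (1984) and Mitra et al. (1986). A bound on ergodic coefficients shows that the chain forgets its starting point. A quantitative estimate shows that $\sum_J\|h_{J+1}-h_J\|<\infty$. A theorem in Isaacson and Madsen (1976) then combines the two facts. In related work, Anily and Federgruen (1987) give general conditions for passing from forgetting to convergence, and Douc et al. (2004) obtain forgetting by coupling two copies of an inhomogeneous chain. Lecchini-Visintini et al. (2010) give finite-time bounds for the present algorithm with $J$ fixed.

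We do not track the moving target $h_{J_n}$. We couple the algorithm with a different chain whose distribution is $\pi^*$ at all times. No rate of convergence for $h_J$ is then needed, and neither is any ergodic theory of Markov chains. Ties between optimal designs need no separate treatment.

Some ingredients are borrowed. Ordering states by their importance weight, and factoring the transition probabilities accordingly, comes from the analysis of the independence sampler by Liu (1996). Separation of time scales is central to the annealing results of Hajek (1988) and Tsitsiklis (1989). Maximal coupling is classical (Lindvall, 1992), and our final recursion is of a kind familiar in stochastic approximation. The step that we have not found elsewhere is the comparison with a thinned chain that is stationary at the limit.

Section 2 sets out the model and Section 3 states the theorem, which is proved in the Appendix. Section 4 contains complements that the proof does not use. Section 5 discusses the scope of the argument.

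## 2 THE AUGMENTED MODEL AND ITS LIMIT

Let $u(d,\theta,y)$ be the utility of design $d\in\mathcal D$ under parameter $\theta$ and data $y$. Put
$$U(d)=\int u(d,\theta,y)\,\mathrm dp(\theta,y\mid d),\qquad U^*=\max_d U(d).$$
Given $d$, simulate $J$ independent experiments $(\theta_k,y_k)$ and record $v=J^{-1}\sum_k\log u(d,\theta_k,y_k)$. Write $p_J(v\mid d)$ for the distribution of $v$. New designs will be proposed with probabilities $g(\tilde d\mid d)$. The assumptions of MSD are as follows. The lower bound in (A4) is introduced in their appendix.

- **(A1)** The pairs $(d,v)$ range over a finite set $S$.
- **(A2)** $0<u_0<u(d,\theta,y)<u_1$.
- **(A3)** $p_1(v\mid d)\ge\epsilon>0$ on $S$.
- **(A4)** $g(\tilde d\mid d)=g(d\mid\tilde d)\ge a>0$ for all $d,\tilde d$.

The augmented model weights the $J$ experiments by the product of their utilities, which is $e^{Jv}$. On $S$ this gives
$$h_J(d,v)=p_J(v\mid d)\,e^{Jv}/Z_J, \tag{1}$$
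where $Z_J$ is the normalizing constant. By independence,
$$\sum_v p_J(v\mid d)\,e^{Jv}=U(d)^J, \tag{2}$$
so $Z_J=\sum_dU(d)^J$ and $h_J(d)=U(d)^J/Z_J$. This marginal tends to the uniform distribution on the optimal designs.

The weight is a product, so the weighted experiments are still independent given $d$. Hence $h_J(v\mid d)$ is the distribution of the mean of $J$ independent draws from $h_1(v\mid d)$. Let $\mu(d)$ be their expectation. The weak law of large numbers and (A1) give
$$h_J(\mu(d)\mid d)\to1\quad\text{for every optimal } d. \tag{3}$$
Therefore $h_J\to\pi^*$, the uniform distribution on
$$S^*=\{(d,\mu(d)):U(d)=U^*\}.$$

Assumption (A1) needs a comment. Two distinct values of $\log u$ generate $J+1$ distinct averages, so exact averages stay in a finite set only if $u$ is almost surely constant given $d$. MSD intend $v$ to be rounded, while continuing to use the properties of exact averages. Our proof does not exploit this degeneracy. It uses only (2) and (3), and Section 4.1 gives a rounding rule that provides both for nonconstant utilities, with $\mu(d)$ rounded as well.

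## 3 CONVERGENCE OF THE INHOMOGENEOUS CHAIN

Fix positive integers $J_n\to\infty$ and let $T_n=1/J_n$.

**Algorithm 1 (MSD).** At iteration $n$, with current state $(d,v)$ and $J=J_n$:

1. Draw $\tilde d\sim g(\cdot\mid d)$.
2. Draw $\tilde v\sim p_J(\cdot\mid\tilde d)$ by simulating $J$ experiments.
3. Move to $(\tilde d,\tilde v)$ with probability $\min\{1,e^{J(\tilde v-v)}\}$. Otherwise stay at $(d,v)$.

Write states as $i=(d_i,v_i)$, and call $v_i$ the *level* of $i$. Let $P_{ij}(m,n)$ be the transition probability from time $m$ to time $n$, and let $P_{ij}(n)=P_{ij}(n,n+1)$. Put
$$g_{ij}=g(d_j\mid d_i),\qquad \pi_n=h_{J_n},\qquad \lambda_n(v)=Z_{J_n}e^{-J_nv}.$$
By (1), state $j$ is proposed from $i$ with probability $g_{ij}\lambda_n(v_j)\pi_n(j)$. It is accepted with probability $\min\{1,\lambda_n(v_i)/\lambda_n(v_j)\}$. Since $\lambda_n$ is decreasing,
$$P_{ij}(n)=g_{ij}\,\lambda_n(v_i\vee v_j)\,\pi_n(j),\qquad j\ne i, \tag{4}$$
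where $\vee$ denotes the maximum. For $j=i$ the right side is a lower bound, because rejections also contribute.

Let $v^+$ be the highest level in $S$. The cooling constant of MSD and the one used here are, respectively,
$$b=\log\frac{u_1}{u_0\,\epsilon},\qquad b^*=v^+-\log U^*.$$
By (A2) and (A3) we have $v^+<\log u_1$ and $U^*>u_0$, so $b^*<b$.

**Theorem 1** *Assume (A1)–(A4), and let $v$ satisfy (2) and (3), as the average log utility does. Suppose that*
$$T_n\ge\gamma/\log(n+c) \tag{5}$$
*with $c>0$ and $\gamma\ge b$, or more generally with any positive $\gamma\ge b^*$. Then the chain of Algorithm 1 is strongly ergodic: for all $m\ge1$ and $i,j\in S$,*
$$\lim_{n\to\infty}P_{ij}(m,n)=\pi^*(j), \tag{6}$$
*where $\pi^*=\lim h_{J_n}$ is the uniform distribution on $S^*$.*

The proof is given in the Appendix. It starts from the symmetry of the factor $g_{ij}\lambda_n(v_i\vee v_j)$ in (4). If $\pi_n(j)$ is replaced by a multiple of $\pi^*(j)$, then $\pi^*$ becomes stationary, whatever the temperature.

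## 4 ROUNDING AND OTHER COMPLEMENTS

### 4.1 A Rounding Rule That Preserves the Optimal Designs

Let $\mathcal D$ be finite, assume (A2) and (A4), and choose a finite grid $V$ with $\min V\le\log u\le\max V$. Take $S=\mathcal D\times V$. Keep the exact average $\bar v$ if it is a grid point. If it lies strictly between adjacent grid points $s<t$, record $v=t$ with probability
$$\frac{e^{J\bar v}-e^{Js}}{e^{Jt}-e^{Js}},$$
and record $v=s$ otherwise. Then $E(e^{Jv}\mid\bar v)=e^{J\bar v}$, so (2) holds exactly. This is the unbiasedness principle of pseudo-marginal methods (Andrieu and Roberts, 2009).

By the same identity, after weighting by $e^{Jv}$ the variable $\bar v$ is still a mean of $J$ independent copies of a variable with expectation $\mu(d)$. Under this weighting,
$$\Pr(v=t\mid\bar v)=\frac{1-e^{-J(\bar v-s)}}{1-e^{-J(t-s)}}\ge1-e^{-J(\bar v-s)}.$$
Suppose that no optimal design has $\mu(d)\in V$. Then (3) holds with $\mu(d)$ rounded up to the grid. The proof in the Appendix does not use (A3). It therefore gives (6) under (5) for every positive $\gamma\ge b^*$, with $S^*$ rounded in the same way.

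### 4.2 The Cooling Constant

For this rounded chain, $b^*$ cannot be lowered if there are at least two designs. Let $0<\gamma<b^*$, $c\ge e^\gamma$ and $J_n=\lfloor\log(n+c)/\gamma\rfloor$. By (4), the probability of leaving a state $i$ of level $v^+$ at time $n$ is at most
$$\lambda_n(v^+)\le|\mathcal D|\,e^{-b^*J_n},$$
which is summable. A chain started at $i$ at time $m$ thus stays there forever with probability tending to one as $m\to\infty$. So (6) would force $\pi^*(i)=1$ for each of the $|\mathcal D|$ states of level $v^+$, which is impossible.

### 4.3 Proposals With Zero Entries

MSD remark, without proof, that positivity of some power of $g$ can replace positivity of $g$. For completeness we justify this with the same constant $b$. The argument for this extension is conventional. It uses a spectral comparison in the manner of Holley and Stroock (1988). Let $\Delta$ be the difference between the highest and lowest levels in $S$, and let $\|\cdot\|$ be the $\ell^1$ norm.

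**Proposition 2** *Let $S$ be finite, let $g$ be symmetric with some power strictly positive, and let $J_n\to\infty$ be nondecreasing. Suppose that $p_J(v\mid d)\ge\epsilon^J>0$ on $S$ and that $\sum_J\|h_J-\pi^*\|<\infty$. Then (5) with $\gamma>\Delta$ implies (6).*

In the setting of MSD we have $\Delta<b$, and (A3) gives the bound on $p_J$. Summability follows from (2) and the inequality of Hoeffding (1963): a mean of $J$ independent variables, each confined to an interval of length $\Delta$, misses its expectation by $x$ or more with probability at most $2e^{-2Jx^2/\Delta^2}$.

*Proof.* Fix $J$, and let $P$ be the transition matrix. By (4) it is reversible for $h_J$. The proposal matrix $R_{ij}=g_{ij}p_J(v_j\mid d_j)$ is reversible for $\nu(i)=p_J(v_i\mid d_i)/|\mathcal D|$, and its nonzero eigenvalues are those of $g$. Apart from the simple eigenvalue 1, its eigenvalues thus lie in $[-\beta,\beta]$, with $\beta<1$ independent of $J$.

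For $C=|\mathcal D|e^{Jv^+}/Z_J$ we have $h_J\le C\nu$ and $h_J(i)P_{ij}\ge Ce^{-J\Delta}\nu(i)R_{ij}$. If $Pf=\xi f$, where $f$ has mean 0 and variance 1 under $h_J$, then
$$1\pm\xi=\tfrac12\sum_{i,j}h_J(i)P_{ij}(f_i\pm f_j)^2\ge Ce^{-J\Delta}(1-\beta)\operatorname{Var}_\nu f\ge(1-\beta)e^{-J\Delta}.$$
By the Cauchy–Schwarz inequality, $t$ steps at this $J$ bring any distribution within
$$(\min h_J)^{-1/2}\exp\{-(1-\beta)e^{-J\Delta}t\} \tag{7}$$
of $h_J$. Here $\min h_J\ge(\epsilon e^{-\Delta})^J/|\mathcal D|$.

For $N\le n<2N$ we have $J_n\le L=\log(2N+c)/\gamma$, so $J_n$ is constant on a run of at least $N/L$ of these steps. For that run, the first factor of (7) is at most polynomial in $N$, while $e^{-J\Delta}t\ge(2N+c)^{-\Delta/\gamma}N/L$. Thus (7) tends to zero as $N\to\infty$.

After the run, a transition never increases the distance to the current $h_J$, and a change from $J$ to $J'$ adds at most $\|h_J-h_{J'}\|$. At all times $n\ge2N$, the distance to $\pi^*$ is therefore at most $o(1)+2\sum_{J\ge J_N}\|h_J-\pi^*\|$. This tends to zero. ∎

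## 5 DISCUSSION

The proof of Theorem 1 uses the convergence of $h_J$, but neither its speed nor the monotonicity of $J_n$. This is possible because, by (4), a single factor $\lambda_n(v)$ governs both the creation and the repair of disagreements at level $v$. Only the ratio of the two rates has to vanish.

The coupling relies on (A4), which lets the algorithm jump directly to an optimal state, and on the number of levels being finite. Like the theorem of MSD, it does not cover an unrounded chain with infinitely many values of $v$.

## APPENDIX: PROOF OF THEOREM 1

We build a chain $Y_n$ with distribution $\pi^*$ at all times, couple it with the chain $X_n$ of Algorithm 1, and show that $\Pr(X_n\ne Y_n)\to0$.

Section 2 showed that $\pi_n\to\pi^*$. Also $Z_J\ge(U^*)^J$ by (2). Hence (5) gives, for every level $v$ and all large $n$,
$$\lambda_n(v)\ge e^{-b^*J_n}\ge\frac1{n+c},\qquad\text{so that}\qquad\sum_n\lambda_n(v)=\infty. \tag{8}$$

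**The stationary chain.** Let $\rho_n=\min_{j\in S^*}\pi_n(j)/\pi^*(j)$. Then $\rho_n\pi^*\le\pi_n$ and $\rho_n\to1$. Define
$$Q_{ij}(n)=g_{ij}\,\lambda_n(v_i\vee v_j)\,\rho_n\pi^*(j),\qquad j\ne i,$$
and choose the diagonal so that the rows sum to one. We drop the argument $n$ from $P$ and $Q$. By (4), $Q_{ij}\le P_{ij}$ for $j\ne i$. Hence $Q_{ii}\ge P_{ii}$, and $Q$ is a transition matrix. Since $\pi^*(i)Q_{ij}$ is symmetric in $i$ and $j$, we have $\pi^*Q=\pi^*$.

Start $X_m$ at any given state and draw $Y_m\sim\pi^*$. From $(X_n,Y_n)=(i,j)$, move $X$ by $P$ and $Y$ by $Q$ as follows. For each $k$, send both to $k$ with probability $\min(P_{ik},Q_{jk})$. With the remaining probability, draw them independently from the normalized remainders of the two rows. Then $Y_n\sim\pi^*$ for all $n\ge m$, and in particular $Y_n\in S^*$.

**The recursion.** Define the level of a pair $(i,j)$ to be $v_i\vee v_j$, and put
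$$q_n(v)=\Pr\{X_n\ne Y_n\text{ and the pair }(X_n,Y_n)\text{ has level }v\}.$$
This is zero if $v$ is below every level in $S^*$. Fix any other level $v$ and write $\lambda=\lambda_n(v)$. Let $\kappa=a/(2|S^*|)$, and take $n$ so large that $a\pi_n\ge\kappa$ on $S^*$. By (4),
$$P_{ij}\ge\kappa\lambda\quad\text{whenever } j\in S^* \text{ and } v_i\vee v_j\le v, \tag{9}$$
including when $i=j$. In particular $\kappa\lambda\le1$.

Given $(X_n,Y_n)=(i,j)$, we bound the probability of a disagreement of level $v$ at time $n+1$.

1. *The chains agree.* Since $Q_{ik}\le P_{ik}$ for $k\neq i$, they separate only if $X$ moves alone. It does so to $k$ with probability $P_{ik}-Q_{ik}$. The sum over those $k\neq i$ with $v_i\vee v_k=v$ is at most $\lambda\sum_k\{\pi_n(k)-\rho_n\pi^*(k)\}=\lambda(1-\rho_n)$.

2. *They disagree at level $v$.* Both land on $j$ with probability $\min(P_{ij},Q_{jj})\ge\min(P_{ij},P_{jj})\ge\kappa\lambda$, by (9). The disagreement survives with probability at most $1-\kappa\lambda$.

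3. *They disagree at a level $w<v$.* One of them must move to a state of level $v$. By (4) this has probability at most $2\lambda$.

4. *They disagree at a level $w>v$.* A chain at level $w$ must move. By (4) this has probability at most $\lambda_n(w)=\lambda e^{-J_n(w-v)}$.

Adding the four contributions gives
$$q_{n+1}(v)\le\{1-\kappa\lambda_n(v)\}\,q_n(v)+\lambda_n(v)\,r_n, \tag{10}$$
where
$$r_n=1-\rho_n+2\sum_{w<v}q_n(w)+\sum_{w>v}e^{-J_n(w-v)}.$$

**Conclusion.** Take the finitely many levels in increasing order, and suppose that $q_n(w)\to0$ for all $w<v$. Then $r_n\to0$. Given $\eta>0$, we eventually have $r_n\le\kappa\eta$, and (10) gives
$$q_{n+1}(v)-\eta\le\{1-\kappa\lambda_n(v)\}\{q_n(v)-\eta\}.$$
The factors $1-\kappa\lambda_n(v)$ lie in $[0,1]$, and their product tends to zero by (8). So $\limsup_n q_n(v)\le\eta$ for every $\eta>0$, which completes the induction. Finally, for the chain started at $X_m=i$,
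$$|P_{ij}(m,n)-\pi^*(j)|\le\Pr(X_n\ne Y_n)=\sum_vq_n(v)\to0. \qquad ∎$$
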